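\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\|#1\|_{\lambda}}

\title{A Short Convergence Proof for Curvature-Aware Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel optimization methods must track a lower-level solution and the solution of a linear system while the upper-level variable moves. Dong, Yang, Yao and Zhang (2025) proved that one inexact Newton step per iteration does this well enough to reach an $\epsilon$-stationary point with $O(\kappa^3/\epsilon)$ gradients and $O(\kappa^4/\epsilon)$ Hessian-vector products. In this work, we prove their theorem from its assumptions in about a page. We measure all errors in one weighted maximum norm, in which the Newton step contracts the error, so that a single scalar recursion remains. The algorithm, assumptions and initial region are unchanged, while the range of outer step sizes is wider and the additive constant is smaller. The same argument gives their conjugate gradient and stochastic results, and shows that one assumption of the deterministic theorem can be dropped.
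\end{abstract}

\section{Introduction}

Bilevel optimization is a standard model for tuning hyperparameters \citep{pedregosa} and for meta-learning \citep{franceschi}. We study the problem
\begin{equation}\label{eq:bo}
\min_{x\in\mathbb{R}^m}\ \Phi(x):=f(x,y^*(x))
\qquad\text{s.t.}\qquad
y^*(x)=\operatorname*{arg\,min}_{y\in\mathbb{R}^n} g(x,y),
\end{equation}
with $g(x,\cdot)$ strongly convex. Implicit differentiation of $\nabla_2g(x,y^*(x))=0$ gives the hypergradient
\begin{equation}\label{eq:hyper}
\nabla\Phi(x)=\nabla_1f(x,y^*(x))-\nabla^2_{12}g(x,y^*(x))\,u^*(x),
\end{equation}
where $u^*(x)$ solves $\nabla^2_{22}g(x,y^*(x))\,u=\nabla_2f(x,y^*(x))$.

Many methods estimate $y^*(x)$ and $u^*(x)$ by iterative schemes and substitute the estimates into \eqref{eq:hyper} \citep{ghadimi,ji,arbel,dagreou}. The NBO framework of \citet{dong} updates both estimates by inexact Newton steps with a common Hessian. Their main result, Theorem~3.2, shows that $O(\kappa^3/\epsilon)$ gradient evaluations suffice, where $\kappa$ is the condition number. This saves a factor $\kappa\log\kappa$ over \citet{ji} and \citet{arbel}.

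Their proof, the only one we know, follows the errors in $y$ and $u$ separately. It derives two coupled recursions, confines them by a joint induction, and balances them in a three-term Lyapunov function under six restrictions on the step size. The smoothness of $\Phi$ is imported from \citet{ghadimi}. However, the coupling goes only one way: after an exact Newton step, both errors are controlled by the previous error in $y$ alone. Giving $u$ a small weight therefore turns the two errors into one contracting quantity.

\subsection{Contributions}

\begin{itemize}
\item We prove Theorem~3.2 of \citet{dong} at full strength from one elementary lemma and one scalar recursion. The whole proof is Appendix~\ref{app:det}. Its only outside ingredients are \eqref{eq:hyper} and the first-order Taylor remainder bound.
\item The inner solver enters only through its relative error, so the conjugate gradient variant needs no separate analysis. Taking the norm in mean square gives their stochastic result, Theorem~3.7.
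\item We show that the deterministic rate does not require a bound on $\nabla_1f$.
\end{itemize}

\subsection{Notation}

Subscripts $1$ and $2$ indicate derivatives in $x$ and $y$. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|X\|_{L^q}:=(\E\|X\|^q)^{1/q}$. The optimal value $\Phi^*$ of \eqref{eq:bo} is finite, and $\Delta:=\Phi(x^0)-\Phi^*$. A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|^2\le\epsilon$, where $0<\epsilon\le1$.

\section{The Newton-Based Bilevel Optimization Framework}

All algorithms in this section are those of \citet{dong}.

\subsection{Description of the Framework}

For $z=(x,y,u)$, let $H:=\nabla^2_{22}g(x,y)$ and
\[
d_x(z):=\nabla_1f(x,y)-\nabla^2_{12}g(x,y)u,\qquad
d_y(z):=\nabla_2g(x,y),\qquad
d_u(z):=Hu-\nabla_2f(x,y).
\]
The exact Newton direction is $N(z):=\big(0,\,H^{-1}d_y(z),\,H^{-1}d_u(z)\big)$. At the iterate $z^k=(x^k,y^k,u^k)$ we write $H_k,d_x^k,d_y^k,d_u^k$. NBO computes $v^k\approx H_k^{-1}d_y^k$ and $w^k\approx H_k^{-1}d_u^k$, and sets
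\begin{equation}\label{eq:nbo}
x^{k+1}=x^k-\alpha d_x^k,\qquad y^{k+1}=y^k-v^k,\qquad u^{k+1}=u^k-w^k.
\end{equation}

\subsection{Examples}

\paragraph{Deterministic setting: NBO-GD.}
The vectors $v^k$ and $w^k$ are the outputs $p^T$ of
\begin{equation}\label{eq:gd}
p^{-1}=0,\qquad p^{t+1}=(I-\gamma H_k)p^t+\gamma d\qquad(t=-1,\dots,T-1),
\end{equation}
run with $d=d_y^k$ and $d=d_u^k$, respectively.

\paragraph{Stochastic setting: NSBO-SGD.}
Here $f=\E_\xi F(\cdot\,;\xi)$ and $g=\E_\zeta G(\cdot\,;\zeta)$, and derivatives are averaged over batches of fresh independent samples. Step $t$ of \eqref{eq:gd} uses $H^{t,k}:=\nabla^2_{22}G(x^k,y^k;B_1^{t,k})$ in place of $H_k$, and $d_x^k,d_y^k,d_u^k$ are replaced by
\begin{align*}
D_x^k&:=\nabla_1F(x^k,y^k;B_3^k)-\nabla^2_{12}G(x^k,y^k;B_4^k)u^k,\\
D_y^k&:=\nabla_2G(x^k,y^k;B_2^k),\\
D_u^k&:=\nabla^2_{22}G(x^k,y^k;B_1^k)u^k-\nabla_2F(x^k,y^k;B_3^k).
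\end{align*}

\section{Convergence Analysis}

\subsection{Assumptions}

We use Assumption~3.1 of \citet{dong}. They measure matrices in the Frobenius norm, so their version implies the one below.

\begin{assumption}\label{asp:base}
The following hold with positive constants.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Each function $g(x,\cdot)$ is $\mu$-strongly convex.
\item $\nabla g$ is $L_{g,1}$-Lipschitz, and both $\nabla^2_{12}g$ and $\nabla^2_{22}g$ are $L_{g,2}$-Lipschitz.
\item $\nabla f$ is $L_{f,1}$-Lipschitz, and $\sup_x\|\nabla_2f(x,y^*(x))\|\le L_{f,0}$.
\item $\sup_{x,y}\|\nabla_1f(x,y)\|\le C_{f,0}$.
\end{enumerate}
\end{assumption}

Let $\kappa:=\max\{L_{f,1},L_{g,1}\}/\mu$ and $\kappa_g:=L_{g,1}/\mu\ge1$, and put
\[
L_1:=L_{f,1}+\frac{L_{g,2}L_{f,0}}{\mu},\qquad
L_2:=C_{f,0}+\kappa_gL_{f,0},\qquad
R:=\frac{\mu}{2L_{g,2}},\qquad
C:=7\kappa_gL_1 .
\]
By (a) and (c), $\|u^*(x)\|\le L_{f,0}/\mu$. Hence \eqref{eq:hyper}, (b) and (d) give $\|\nabla\Phi(x)\|\le L_2$ for all $x$.

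As in \citet{dong}, the symbols $O$ and $\Theta$ treat $\gamma$, $\Delta$ and all constants in the assumptions other than $\mu$ as fixed. Thus $\kappa_g$, $L_1$, $L_2$ and $1/R$ are $\Theta(\kappa)$, and $C=\Theta(\kappa^2)$.

\subsection{Convergence Analysis for NBO-GD}

The initial region of \citet{dong}, called BOX~1, is given by
\[
\|y^0-y^*(x^0)\|\le\min\Big\{\frac{\mu}{2L_{g,2}},\frac1{2\sqrt{L_1}}\Big\},\qquad
\|u^0-u^*(x^0)\|\le\min\Big\{\frac{5L_1}{2L_{g,2}},\frac{\sqrt{L_1}}{\mu}\Big\}.
\]
Our step size threshold is
\begin{equation}\label{eq:alpha}
\bar\alpha:=\frac1{4\kappa_g}\min\Big\{\frac1C,\frac R{L_2}\Big\}
=\min\Big\{\frac{\mu^2}{28L_1L_{g,1}^2},\ \frac{\mu^2}{8L_{g,1}L_{g,2}L_2}\Big\}=\Theta(\kappa^{-3}).
\end{equation}

\begin{theorem}\label{thm:det}
Let Assumption~\ref{asp:base} hold and let $z^0$ lie in BOX~1. If $0<\gamma\le1/L_{g,1}$, $0<\alpha\le\bar\alpha$ and $T\ge2/(\gamma\mu)$, then NBO-GD satisfies the following.
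\begin{enumerate}[label=(\alph*)]
\item For every $K\ge1$,
\[
\min_{0\le k<K}\|\nabla\Phi(x^k)\|^2\le\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x^k)\|^2\le\frac{2\Delta+1}{\alpha K}.
\]
\item With $\alpha=\bar\alpha$ and $T=\lceil2/(\gamma\mu)\rceil=\Theta(\kappa)$, an $\epsilon$-stationary iterate occurs within $O(\kappa^3/\epsilon)$ iterations. These cost $O(\kappa^3/\epsilon)$ gradients and Jacobian-vector products, and $O(\kappa^4/\epsilon)$ Hessian-vector products.
\end{enumerate}
\end{theorem}

This implies Theorem~3.2 of \citet{dong}, whose numerator is $2\Delta+4$. Every $\alpha$ allowed in their appendix is allowed here, since two of their six restrictions are those in \eqref{eq:alpha}, with $64$ in place of $28$. Table~\ref{tab:compare} compares the proofs.

\begin{table}[t]
\centering\small
\caption{Comparison of the two proofs in the deterministic setting.}
\label{tab:compare}
\medskip
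\begin{tabular}{lll}
\toprule
 & \citet{dong} & This paper\\
\midrule
Auxiliary lemmas & four, and two estimates from a fifth & one\\
Smoothness of $\Phi$ & quoted from earlier work & immediate from the lemma\\
Inner loop & analyzed for $y$, for $u$, and again for CG & one relative error bound\\
Error recursions & two, coupled & one\\
Staying in the Newton region & induction on two errors & one scalar inequality\\
Lyapunov function & three terms, two tuned weights & two terms\\
Restrictions on $\alpha$ & six & two\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rmk:init}
As \citet{dong} observe, BOX~1 can be reached with $O(\kappa\log\kappa)$ gradients and Hessian-vector products, which does not affect (b).
\end{remark}

\begin{remark}\label{rmk:cg}
Part (a) holds for any inner solver that computes $H_k^{-1}d_y^k$ and $H_k^{-1}d_u^k$ with relative error at most $1/5$. With conjugate gradients (CG), this recovers their bound of $O(\kappa^{3.5}\epsilon^{-1}\log\kappa)$ Hessian-vector products.
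\end{remark}

The bound on $\nabla_1f$ can be dropped if the step size is allowed to depend on $\Delta$.

\begin{corollary}\label{cor:nod}
Theorem~\ref{thm:det} holds without Assumption~\ref{asp:base}(d) if $L_2$ in \eqref{eq:alpha} is replaced by
$L_2':=2\kappa_gL_{f,0}+2\sqrt{\kappa_gL_{f,1}(\Delta+1)}=\Theta(\kappa)$.
\end{corollary}

\subsection{Convergence Analysis for NSBO-SGD}

The next two assumptions are also taken from \citet{dong}.

\begin{assumption}\label{asp:noise}
At every $(x,y)$, the estimators $\nabla F$, $\nabla G$ and $\nabla^2G$ are unbiased, with variances at most $\sigma_{f,1}^2$, $\sigma_{g,1}^2$ and $\sigma_{g,2}^2$. The last variance is taken in the Frobenius norm.
\end{assumption}

\begin{assumption}\label{asp:moment}
For some $r\ge1$ and all $k$, we have $\|y^k-y^*(x^k)\|_{L^2}\le\sqrt r\,\|y^k-y^*(x^k)\|_{L^1}$.
\end{assumption}

For a given $x^0$, their BOX~2 is defined by
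\[
\E\|y^0-y^*(x^0)\|^2\le\min\Big\{\frac{\mu^2}{20rL_{g,2}^2},\frac1{4L_1}\Big\},\qquad
\E\|u^0-u^*(x^0)\|^2\le\min\Big\{\frac{4L_1^2}{5rL_{g,2}^2},\frac{L_1}{\mu^2}\Big\}.
\]

\begin{theorem}\label{thm:sto}
Let Assumptions~\ref{asp:base}, \ref{asp:noise} and \ref{asp:moment} hold and let $z^0$ lie in BOX~2. Take $0<\gamma\le1/L_{g,1}$, $\alpha=\bar\alpha/(2r)=\Theta(\kappa^{-3})$ and $T\ge2\ln(10\sqrt r)/(\gamma\mu)$. There is a constant $c$, independent of $\kappa$ and $K$, for which NSBO-SGD satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item If $K\ge1$ and
\[
|B_1^{t,k}|\ge c\kappa^2,\qquad |B_1^k|\ge c\kappa K,\qquad |B_2^k|\ge c\kappa^3K,\qquad |B_3^k|,|B_4^k|\ge cK/\kappa,
\]
then $\min_{0\le k<K}\E\|\nabla\Phi(x^k)\|^2=O(\kappa^3/K)$.
\item With the smallest such $T$ and batches, accuracy $\epsilon$ costs $O(\kappa^5\epsilon^{-2})$ gradients of $F$, $O(\kappa^9\epsilon^{-2})$ gradients of $G$, $O(\kappa^5\epsilon^{-2})$ Jacobian-vector products and $O(\kappa^7\epsilon^{-2})$ Hessian-vector products.
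\end{enumerate}
\end{theorem}

This implies Theorem~3.7 of \citet{dong}.

\subsection{Proof Sketch}

First, we introduce the solution map and a norm on triples:
\begin{equation}\label{eq:norm}
z^*(x):=(x,y^*(x),u^*(x)),\qquad
\nm{(x,y,u)}:=\max\{\|x\|,\ \|y\|,\ \lambda\|u\|\},\qquad
\lambda:=\frac{\mu}{5L_1}.
\end{equation}
The weight $\lambda$ serves two purposes. It makes an exact Newton step shrink the error by a factor of at least four on the ball of radius $R$ about $z^*(x)$. It also places BOX~1 inside that ball.

Next, an inexact Newton step still halves the error, and $z^*$ is $\kappa_g$-Lipschitz. So as long as $e_k:=\nm{z^k-z^*(x^k)}$ is at most $R$,
\[
e_{k+1}\le\tfrac12e_k+\kappa_g\alpha\|d_x^k\|,\qquad \|d_x^k-\nabla\Phi(x^k)\|\le Ce_k .
\]
From this point on, $y$ and $u$ play no role. These inequalities keep $e_k\le R$ and make $\Phi(x^k)+\alpha(Ce_k)^2$ decrease by at least $\frac\alpha2\|\nabla\Phi(x^k)\|^2$ per step. Summing gives Theorem~\ref{thm:det}.

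\section{Conclusion}

In a suitable maximum norm, NBO is gradient descent driven by a single contracting error. This gives short proofs of its deterministic and stochastic guarantees. The stochastic proof uses the moment condition in Assumption~\ref{asp:moment} at one step, and we do not know whether the same rate holds without it.

\appendix

\section{More Related Works}

\paragraph{Bilevel optimization.}
We keep the broad plan of \citet{dong}, which is to stay in the Newton region and then telescope. The two componentwise estimates behind Lemma~\ref{lem:main}(iii) also occur in their paper, and bounds like (i) and (ii) go back to \citet{ghadimi}. All of them are proved afresh below. Our contribution is the reduction to one error and the proof that results.

\citet{dizon} give a general theory built on separate tracking inequalities for the inner and adjoint variables. \citet{zhou} work with a weighted sum of the two unsquared errors and square only at the end, obtaining an $O(\kappa^5/K)$ rate for a single-loop method. We also square last. \citet{dong26} extend Newton-based methods beyond strong convexity and keep the bound on $\nabla_1f$.

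\paragraph{Inexact Newton methods.}
Describing an inner solver only by a relative accuracy is the viewpoint of \citet{dembo}, who use residuals. Weighted maximum norms are a classical tool for block iterations \citep{bertsekas}. Combining a local contraction with a Lipschitz solution map is standard for real-time iterations in control; see \citet{zanelli}.

\section{Detailed Proofs}

We use the notation \eqref{eq:norm} and Taylor's bound: if a map $h$ has an $M$-Lipschitz derivative, then $\|h(b)-h(a)-h'(a)(b-a)\|\le\frac M2\|b-a\|^2$. Assumption~\ref{asp:base}(a),(b) gives $\mu I\preceq H\preceq L_{g,1}I$ and $\|\nabla^2_{12}g\|\le L_{g,1}$.

\subsection{Detailed Proof of Theorem~\ref{thm:det}}\label{app:det}

\begin{lemma}\label{lem:main}
Under Assumption~\ref{asp:base}(a)--(c), for all $z=(x,y,u)$ and $x'$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|d_x(z)-\nabla\Phi(x')\|\le C\nm{z-z^*(x')}$;
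\item $\nm{z^*(x)-z^*(x')}\le\kappa_g\|x-x'\|$;
\item if $e:=\nm{z-z^*(x)}\le R$, then $\nm{z-N(z)-z^*(x)}\le e/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z^*(x')=(x',y',u')$ and $\delta:=\|x-x'\|+\|y-y'\|$. Since $\|u'\|\le L_{f,0}/\mu$, the maps $d_x(\cdot,\cdot,u')$ and $d_u(\cdot,\cdot,u')$ are $L_1$-Lipschitz. At $(x',y')$ they equal $\nabla\Phi(x')$ and $0$. As $d_x$ and $d_u$ are affine in $u$, it follows that
\begin{align}
\|d_x(z)-\nabla\Phi(x')\|&\le L_1\delta+L_{g,1}\|u-u'\|,\label{eq:x}\\
\lambda\|u-H^{-1}d_u(z)-u'\|&=\lambda\|H^{-1}d_u(x,y,u')\|\le\lambda L_1\delta/\mu=\delta/5.\label{eq:u}
\end{align}

(i) This follows from \eqref{eq:x}, because $2L_1+L_{g,1}/\lambda=(2+5\kappa_g)L_1\le C$.

(ii) Take $z=z^*(x)$. Strong convexity and $\nabla_2g(x,y)=0=\nabla_2g(x',y')$ give
\[
\mu\|y-y'\|\le\|\nabla_2g(x,y')\|\le L_{g,1}\|x-x'\|.
\]
Since $d_u(z)=0$, \eqref{eq:u} then gives $\lambda\|u-u'\|\le\delta/5\le\kappa_g\|x-x'\|$.

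(iii) Take $x'=x$, so that $\delta=\|y-y'\|\le e$. The $u$-component is covered by \eqref{eq:u}. For the $y$-component, Taylor's bound for $\nabla_2g(x,\cdot)$ at $y$ gives
\begin{equation}\label{eq:y}
\|y-H^{-1}d_y(z)-y'\|\le\frac1\mu\|d_y(z)+H(y'-y)\|\le\frac{L_{g,2}}{2\mu}\delta^2=\frac{\delta^2}{4R},
\end{equation}
which is at most $e/4$ when $e\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $e_k:=\nm{z^k-z^*(x^k)}$. BOX~1 and \eqref{eq:alpha} give
\[
e_0\le R,\qquad e_0^2\le\frac1{4L_1},\qquad \kappa_g\alpha C\le\frac14,\qquad \kappa_g\alpha L_2\le\frac R4 .
\]
The output of \eqref{eq:gd} satisfies $H_k^{-1}d-p^T=(I-\gamma H_k)^{T+1}H_k^{-1}d$. Since $(1-\gamma\mu)^{T+1}\le\exp(-2)<1/5$,
\begin{equation}\label{eq:rel}
\nm{(0,v^k,w^k)-N(z^k)}\le\tfrac15\nm{N(z^k)}.
\end{equation}

\emph{Tracking.} Suppose $e_k\le R$. By (iii), the exact Newton step ends within $e_k/4$ of $z^*(x^k)$, so its length is at most $5e_k/4$. By \eqref{eq:rel}, the point $(x^k,y^{k+1},u^{k+1})$ is then within $e_k/2$ of $z^*(x^k)$. The $x$-component of $z^{k+1}-z^*(x^{k+1})$ is zero, so (ii) yields
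\begin{equation}\label{eq:track}
e_{k+1}\le\tfrac12e_k+\kappa_g\alpha\|d_x^k\|.
\end{equation}
By (i), $\|d_x^k\|\le L_2+Ce_k$, and hence $e_{k+1}\le\frac R2+\frac R4+\frac R4=R$. By induction, \eqref{eq:track} holds for all $k$.

\emph{Descent.} Since $\nabla\Phi(x)=d_x(z^*(x))$, parts (i) and (ii) show that $\nabla\Phi$ is $\kappa_gC$-Lipschitz. Taylor's bound, the identity $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$ and (i) give
\begin{align}
\Phi(x^{k+1})-\Phi(x^k)&\le-\alpha\langle\nabla\Phi(x^k),d_x^k\rangle+\frac\alpha8\|d_x^k\|^2\notag\\
&\le-\frac\alpha2\|\nabla\Phi(x^k)\|^2+\frac\alpha2(Ce_k)^2-\frac{3\alpha}8\|d_x^k\|^2.\label{eq:desc}
\end{align}
By \eqref{eq:track}, $Ce_{k+1}\le\frac12Ce_k+\frac14\|d_x^k\|$, so $\alpha(Ce_{k+1})^2\le\frac\alpha2(Ce_k)^2+\frac\alpha8\|d_x^k\|^2$. Adding this to \eqref{eq:desc}, we obtain
\begin{equation}\label{eq:V}
V_{k+1}\le V_k-\frac\alpha2\|\nabla\Phi(x^k)\|^2,\qquad V_k:=\Phi(x^k)-\Phi^*+\alpha(Ce_k)^2\ge0 .
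\end{equation}
Moreover $\alpha C^2\le C/(4\kappa_g)=7L_1/4$, so $V_0\le\Delta+7/16$. Summing \eqref{eq:V} proves (a).

For (b), take $K=\lceil(2\Delta+1)/(\bar\alpha\epsilon)\rceil$. Each iteration uses one gradient of $f$, one gradient of $g$, one Jacobian-vector product and at most $2T+3$ Hessian-vector products.
\end{proof}

\subsection{Proofs of Remarks~\ref{rmk:init} and \ref{rmk:cg} and Corollary~\ref{cor:nod}}

\begin{proof}[Proof of Remark~\ref{rmk:init}]
A gradient step of size $\gamma$ on $g(x^0,\cdot)$ multiplies $y-y^*(x^0)$ by $I-\gamma\bar H$, where $\bar H$ is an average of Hessians. It therefore contracts by the factor $1-\gamma\mu$. The starting error is at most $\|\nabla_2g(x^0,y)\|/\mu$, so $O(\kappa\log\kappa)$ steps give an admissible $y^0$, with the starting gradient norm regarded as fixed.

Next run \eqref{eq:gd} with $k=0$ and $d=\nabla_2f(x^0,y^0)$. It converges at the same rate to $\bar u:=H_0^{-1}d$. By \eqref{eq:u}, $\|\bar u-u^*(x^0)\|\le(L_1/\mu)\|y^0-y^*(x^0)\|$, which is at most half the radius allowed for $u^0$. That radius is $\Theta(\kappa)$ and $\|\bar u\|=O(\kappa)$, so $O(\kappa)$ steps give an admissible $u^0$.
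\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:cg}]
The proof of Theorem~\ref{thm:det}(a) uses the solver only through \eqref{eq:rel}. Started from zero, $t$ steps of CG have relative error at most $2\big(\frac{\sqrt{\kappa_g}-1}{\sqrt{\kappa_g}+1}\big)^t$ in the norm induced by $H_k$ \citep[Section~5.1]{nocedal}. Passing to the Euclidean norm costs a factor $\sqrt{\kappa_g}$, so $t=O(\sqrt\kappa\log\kappa)$ gives \eqref{eq:rel}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nod}]
The first term of \eqref{eq:hyper} is $2\kappa_gL_{f,1}$-Lipschitz by Lemma~\ref{lem:main}(ii), and the second has norm at most $\kappa_gL_{f,0}$. Integrating $\nabla\Phi$ over a distance $t\ge0$ in the direction $-\nabla\Phi(x)\ne0$ therefore gives
\[
\Phi^*\le\Phi(x)-t\big(\|\nabla\Phi(x)\|-2\kappa_gL_{f,0}\big)+\kappa_gL_{f,1}t^2 .
\]
Minimizing over $t\ge0$ shows that $\|\nabla\Phi(x)\|\le L_2'$ whenever $\Phi(x)-\Phi^*\le\Delta+1$.

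Assumption~\ref{asp:base}(d) was used only to bound $\|\nabla\Phi(x^k)\|$ when deducing $e_{k+1}\le R$. If $e_0,\dots,e_k\le R$, then \eqref{eq:V} holds at all earlier indices, so $\Phi(x^k)-\Phi^*\le V_0\le\Delta+1$. Thus $\|\nabla\Phi(x^k)\|\le L_2'$, and the induction continues as before.
\end{proof}

\subsection{Detailed Proof of Theorem~\ref{thm:sto}}

\begin{proof}
If $K\le\kappa$, then (a) follows from $\|\nabla\Phi\|^2\le L_2^2=O(\kappa^2)$. So let $K>\kappa$, put $s:=\sqrt r$, and now define
\[
e_k:=\max\big\{\|y^k-y^*(x^k)\|_{L^2},\ \lambda\|u^k-u^*(x^k)\|_{L^2}\big\}.
\]
BOX~2 and the choice of $\alpha$ give
\[
e_0\le\frac Rs,\qquad e_0^2\le\frac1{4L_1},\qquad s\kappa_g\alpha C\le\frac14,\qquad s\kappa_g\alpha L_2\le\frac R{8s}.
\]

\emph{Noise.} Suppose $e_k\le R/s$. Then $\|u^k\|_{L^2}\le L_{f,0}/\mu+R/\lambda=O(\kappa)$. Conditioning on $z^k$ and using the batch sizes, we get
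\[
\E\|D_y^k-d_y^k\|^2=O\Big(\frac1{c\kappa^3K}\Big),\quad
\E\|D_u^k-d_u^k\|^2=O\Big(\frac{\kappa}{cK}\Big),\quad
\E\|D_x^k-d_x^k\|^2=O\Big(\frac{\kappa^3}{cK}\Big),
\]
with hidden constants independent of $c$ and $k$. Hence there is $\nu=O((c\kappa K)^{-1/2})$, independent of $k$, such that
\[
\max\Big\{\frac{2s}\mu\|D_y^k-d_y^k\|_{L^2},\ \frac{2\lambda}\mu\|D_u^k-d_u^k\|_{L^2},\ \frac1C\|D_x^k-d_x^k\|_{L^2}\Big\}\le\nu .
\]
Given all earlier samples, $H^{t,k}-H_k$ has root mean square norm at most $\sigma:=\sigma_{g,2}/(\sqrt c\,\kappa)$. Since $K>\kappa$ and $R,\mu=\Theta(1/\kappa)$, a large enough constant $c$ ensures $\nu\le R/(10s)$ and $\sigma\le\mu/(20s)$.

\emph{Inner loop.} Let $(d,D)$ be $(d_y^k,D_y^k)$ or $(d_u^k,D_u^k)$, and let $p^*:=H_k^{-1}d$. Then
\[
p^{t+1}-p^*=(I-\gamma H_k)(p^t-p^*)-\gamma(H^{t,k}-H_k)p^t+\gamma(D-d).
\]
For $q\in\{1,2\}$, the middle term has $L^q$ norm at most $\gamma\sigma(\|p^t-p^*\|_{L^q}+\|p^*\|_{L^q})$. As $1-\gamma\mu+\gamma\sigma\le1-\gamma\mu/2$, summing a geometric series gives
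\begin{align}
\|p^T-p^*\|_{L^q}&\le\Big(\exp\Big(-\frac{\gamma\mu T}2\Big)+\frac{2\sigma}\mu\Big)\|p^*\|_{L^q}+\frac2\mu\|D-d\|_{L^2}\notag\\
&\le\frac1{5s}\|p^*\|_{L^q}+\frac2\mu\|D-d\|_{L^2}.\label{eq:rel-sto}
\end{align}

\emph{Tracking.} Inequalities \eqref{eq:x}--\eqref{eq:y}, with $z=z^k$ and $x'=x^k$, hold for every realization. The left side of \eqref{eq:y} has $L^1$ norm at most $e_k^2/(4R)\le e_k/(4s)$, and that of \eqref{eq:u} has $L^2$ norm at most $e_k/5$. In particular, $\|H_k^{-1}d_y^k\|_{L^1}$ and $\lambda\|H_k^{-1}d_u^k\|_{L^2}$ are at most $5e_k/4$. Using \eqref{eq:rel-sto} with $q=1$ for $y$ and $q=2$ for $u$, we obtain
\[
\max\big\{s\|y^{k+1}-y^*(x^k)\|_{L^1},\ \lambda\|u^{k+1}-u^*(x^k)\|_{L^2}\big\}\le\tfrac12e_k+\nu .
\]
Pass from $x^k$ to $x^{k+1}$ by Lemma~\ref{lem:main}(ii), and then apply Assumption~\ref{asp:moment}. This gives the first inequality below, and \eqref{eq:x} gives the second:
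\begin{equation}\label{eq:track-sto}
e_{k+1}\le\tfrac12e_k+s\kappa_g\alpha\|D_x^k\|_{L^2}+\nu,\qquad
\|D_x^k-\nabla\Phi(x^k)\|_{L^2}\le C(e_k+\nu)=:E_k .
\end{equation}
Thus $\|D_x^k\|_{L^2}\le L_2+E_k$, and $e_{k+1}\le\frac34e_k+\frac R{8s}+\frac54\nu\le\frac Rs$. By induction, \eqref{eq:track-sto} holds for all $k<K$.

\emph{Descent.} The computation \eqref{eq:desc}, with $D_x^k$ in place of $d_x^k$, gives
\[
\E\Phi(x^{k+1})-\E\Phi(x^k)\le-\frac\alpha2\E\|\nabla\Phi(x^k)\|^2+\frac\alpha2E_k^2-\frac{3\alpha}8\|D_x^k\|_{L^2}^2 .
\]
By \eqref{eq:track-sto}, $E_{k+1}\le\frac12E_k+\frac14\|D_x^k\|_{L^2}+\frac32C\nu$, so
\[
\alpha E_{k+1}^2\le\frac\alpha2E_k^2+\frac\alpha4\|D_x^k\|_{L^2}^2+9\alpha C^2\nu^2 .
\]
Add the last two displays, sum over $k$, and use $\alpha E_0^2\le1+2\alpha C^2\nu^2$. This yields
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x^k)\|^2\le\frac{2\Delta+2}{\alpha K}+22C^2\nu^2=O\Big(\frac{\kappa^3}K\Big),
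\]
which is (a).

For (b), take $K=\Theta(\kappa^3/\epsilon)$ and $T=\Theta(\kappa)$. Up to constants, the four counts are $K|B_3^k|$, $K|B_2^k|$, $K|B_4^k|$ and $K(|B_1^k|+T|B_1^{t,k}|)$, which have the stated orders.
\end{proof}

\end{document}
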